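# The General Intermixed Iteration in Hilbert Spaces: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of strong convergence of Suwannaut's general intermixed iteration for monotone equilibrium problems and inverse strongly monotone variational inequalities. The published theorem is false as printed, and examples show that it needs three corrections. The equations for the limit must be changed, the equilibrium set must be that of the combined bifunction, and the weights of the variational inequalities must not decay too fast. We prove the corrected theorem when each weight $b_n^j$ satisfies $\alpha_n/b_n^j\to0$, where $\alpha_n$ is the viscosity parameter. The original bounded-variation conditions are not needed. The proof uses one recursive inequality, with no preliminary boundedness step, no asymptotic regularity step and no distinction of cases.

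**MSC:** 47H09; 47H10; 90C33

**Keywords:** equilibrium problem; variational inequality problem; intermixed iteration; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. For $F:C\times C\to\mathbb R$ and $B:C\to H$, the *equilibrium problem* [1] and the *variational inequality problem* [2] have the solution sets

$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

In 2015, Yao, Kang and Li [3] introduced the *intermixed algorithm*, in which each of two sequences supplies the viscosity term of the other. In 2020, Suwannaut [4] studied the following *general intermixed iteration*. Given $x_1,y_1\in C$, choose $u_n\in C$ and define $v_n,x_{n+1},y_{n+1}$ so that

$$\begin{cases}
\sum_{i=1}^N a_iF_i(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\[2pt]
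v_n=P_C\big(y_n-\lambda\sum_{j=1}^{\bar N}b_n^jB_jy_n\big),\\[2pt]
x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(\alpha_n\gamma f(y_n)+(I-\alpha_nA)u_n\big),\\[2pt]
y_{n+1}=(1-\beta_n)y_n+\beta_nP_C\big(\alpha_n\gamma g(x_n)+(I-\alpha_nA)v_n\big).
\end{cases}\tag{1.1}$$

Here the $F_i$ are monotone bifunctions, the $B_j$ are inverse strongly monotone, $f$ and $g$ are contractions, and $A$ is strongly positive. Theorem 3.1 of [4] asserts that $\{x_n\}$ and $\{y_n\}$ converge strongly to

$$\tilde x=P_{\Omega_1}(\tilde x-A\tilde y+\gamma f(\tilde y)),\qquad \tilde y=P_{\Omega_2}(\tilde y-A\tilde x+\gamma f(\tilde x)),\tag{1.2}$$

where $\Omega_1=\bigcap_iEP(F_i)$ and $\Omega_2=\bigcap_jVI(C,B_j)$.

**Remark 1.1.** This assertion cannot be proved as printed, for three independent reasons.

1. The equations (1.2) do not describe the limit (Example 4.1). The correct ones are (3.1) below.
2. The set $\Omega_1$ must be $EP(\sum_ia_iF_i)$. Lemma 2.8 of [4] identifies this set with $\bigcap_iEP(F_i)$, but Ha et al. [5] showed that the identity is false in general (see Example 4.2).
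3. The hypotheses of [4] allow $b_n^j\to0$, and then $\{y_n\}$ need not converge at all (Example 4.3). We assume $\alpha_n/b_n^j\to0$. This holds for constant weights and, more generally, for weights bounded away from zero.

Apart from the condition in item 3, every hypothesis of our Theorem 3.1 follows from those of [4].

The proof in [4] establishes boundedness, asymptotic regularity and vanishing of the residuals, and then applies Opial's condition. Shorter arguments for viscosity schemes of this kind come from Maingé [6], Saejung and Yotkaew [7], and Aoyama and Kohsaka [8]; see also [9, Section 3.1]. They first bound the iterates. They then deal with the possible non-monotonicity of the distance to the limit, by cases or through a special lemma on real sequences.

Closest to our argument is a device that we recall from Wang, Wang and Xu [10]. For a sequence already known to be bounded, one keeps a negative residual, divided by $\alpha_n$, inside the error term of Xu's recursion [11]. The recent preprint [12] likewise works with bounded iterates and subsequences on which a residual is $O(\alpha_n)$. Passing to a product space is also standard.

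We simplify this approach in two ways. First, we keep part of the contraction inside the error term as well. The iterates are then automatically bounded at the indices where the error is positive, and only those indices matter. Second, we use as the residual the drop in squared distance from $(x_n,y_n)$ to $(u_n,v_n)$. This one quantity controls the equilibrium problem and each variational inequality separately, so no lemma on combinations of operators and no demiclosedness principle is needed.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $u\in K$,

$$u=P_Kz\iff\langle z-u,u-y\rangle\ge0\quad\forall y\in K.\tag{2.1}$$

A bounded linear operator $A$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$. We do not assume that $A$ is self-adjoint. A mapping $B:C\to H$ is *$\delta$-inverse strongly monotone*, with $\delta>0$, if $\langle Bx-By,x-y\rangle\ge\delta\|Bx-By\|^2$ for all $x,y\in C$. Such a mapping is monotone and Lipschitz.

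The standard conditions on a bifunction $F$ are, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

They are preserved by convex combinations. Under (A1)–(A4), for all $r>0$ and $x\in H$ there is $u\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$ [1]. This shows that (1.1) can be carried out, and we make no other use of it.

Our only lemma is the classical one of Minty.

**Lemma 2.1.** *If $F$ satisfies (A1)–(A4), then $EP(F)=\{x\in C:F(y,x)\le0\ \forall y\in C\}$, and this set is closed and convex. The same holds for $VI(C,B)$, with $F(x,y)=\langle Bx,y-x\rangle$, if $B$ is inverse strongly monotone.*

*Proof.* The inclusion $\subseteq$ is (A2). Conversely, let $x$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)x$ for $0<t<1$. Then

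$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,x)\le tF(y_t,y),$$

so $F(x,y)\ge0$ by (A3). The right-hand side is closed and convex by (A4). Finally, $\langle Bx,y-x\rangle$ satisfies (A1)–(A4). ∎

## 3. Strong Convergence Theorem

**Theorem 3.1.** *Let $F_1,\dots,F_N$ satisfy (A1)–(A4), and put $F=\sum_ia_iF_i$, where $a_i\ge0$ and $\sum_ia_i=1$. For $j=1,\dots,\bar N$, let $B_j:C\to H$ be $\delta_j$-inverse strongly monotone. Let $f,g:C\to C$ be $\rho$-Lipschitz with $0<\rho<1$. Let $A$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\rho$. Assume that*

$$\Omega_1:=EP(F)\ne\emptyset,\qquad\Omega_2:=\bigcap_{j=1}^{\bar N}VI(C,B_j)\neq\emptyset.$$

*Let $\{x_n\},\{y_n\},\{u_n\},\{v_n\}$ satisfy (1.1), where $\alpha_n,\beta_n,b_n^j\in(0,1]$ and*

- *(i) $\alpha_n\to0$ and $\sum_n\alpha_n\beta_n=\infty$;*
- *(ii) $\inf_nr_n>0$;*
- *(iii) $0<\lambda<2\delta_j$ for every $j$;*
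- *(iv) $\sum_jb_n^j=1$ for every $n$, and $\alpha_n/b_n^j\to0$ for every $j$.*

*Then the system*

$$\tilde x=P_{\Omega_1}(\tilde x-A\tilde x+\gamma f(\tilde y)),\qquad\tilde y=P_{\Omega_2}(\tilde y-A\tilde y+\gamma g(\tilde x))\tag{3.1}$$

*has a unique solution, and $x_n,u_n\to\tilde x$ and $y_n,v_n\to\tilde y$.*

*Proof.* We work in the Hilbert space $H\times H$, on which $A$ acts coordinatewise. Put

$$z_n=(x_n,y_n),\qquad w_n=(u_n,v_n),\qquad\Phi(x,y)=\gamma(f(y),g(x)),\qquad\Omega=\Omega_1\times\Omega_2.$$

The map $\Phi$ is $\gamma\rho$-Lipschitz, and $\Omega$ is closed and convex by Lemma 2.1.

**Step 1. The limit.** The map $G=A-\Phi$ is strongly monotone with constant $\mu=\bar\gamma-\gamma\rho>0$ and Lipschitz with constant $L=\|A\|+\gamma\rho$. Therefore

$$\|(I-\tau G)z-(I-\tau G)z'\|^2\le(1-2\tau\mu+\tau^2L^2)\|z-z'\|^2,$$

and $P_\Omega(I-\tau G)$ is a contraction of $\Omega$ for small $\tau>0$. By (2.1), for every $\tau>0$ its fixed points are the points $p\in\Omega$ with

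$$\langle Gp,p-w\rangle\le0\quad\forall w\in\Omega.\tag{3.2}$$

So there is exactly one such point $p=(\tilde x,\tilde y)$, and the choice $\tau=1$ shows that it is the unique solution of (3.1). Set

$$s_n=\|z_n-p\|^2,\qquad\Delta_n=s_n-\|w_n-p\|^2.$$

**Step 2.** *We have $\Delta_n\ge0$. If $\Delta_n=O(\alpha_n)$ and $w_n\rightharpoonup(u,v)$ along a subsequence, then $(u,v)\in\Omega$.*

The first line of (1.1) and (A2) give

$$r_nF(y,u_n)\le\langle y-u_n,u_n-x_n\rangle\quad\forall y\in C.\tag{3.3}$$

For $y=\tilde x$ the left side is nonnegative. Hence

$$\|x_n-\tilde x\|^2-\|u_n-\tilde x\|^2=\|x_n-u_n\|^2+2\langle\tilde x-u_n,u_n-x_n\rangle\ge\|x_n-u_n\|^2.\tag{3.4}$$

Put $d_n=y_n-v_n$ and $D_n^j=B_jy_n-B_j\tilde y$. By (2.1), $\langle d_n,v_n-\tilde y\rangle\ge\lambda\sum_jb_n^j\langle B_jy_n,v_n-\tilde y\rangle$. By inverse strong monotonicity,

$$\langle B_jy_n,v_n-\tilde y\rangle\ge\langle B_j\tilde y,v_n-\tilde y\rangle+\delta_j\|D_n^j\|^2-\langle D_n^j,d_n\rangle.$$

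Combining these and completing the square, we obtain

$$\begin{aligned}
\|y_n-\tilde y\|^2-\|v_n-\tilde y\|^2&=\|d_n\|^2+2\langle d_n,v_n-\tilde y\rangle\\
&\ge\sum_jb_n^j\Big[\|d_n-\lambda D_n^j\|^2+\lambda(2\delta_j-\lambda)\|D_n^j\|^2+2\lambda\langle B_j\tilde y,v_n-\tilde y\rangle\Big].
\end{aligned}\tag{3.5}$$

All three terms in the bracket are nonnegative, by (iii) and because $\tilde y\in VI(C,B_j)$. The left sides of (3.4) and (3.5) add up to $\Delta_n$, so $\Delta_n\ge0$.

Now take limits along the given subsequence, noting that $u,v\in C$. By (3.4), $x_n-u_n\to0$. Since $F(y,\cdot)$ is weakly lower semicontinuous, (3.3) and (ii) give $F(y,u)\le0$ for all $y\in C$. Thus $u\in\Omega_1$ by Lemma 2.1.

By (iv), $\Delta_n/b_n^j\to0$, so each term in the bracket of (3.5) tends to zero. Hence $B_jy_n\to B_j\tilde y$, $y_n\rightharpoonup v$ and $\langle B_j\tilde y,v-\tilde y\rangle=0$. For $y\in C$, passing to the limit in $\langle B_jy,y_n-y\rangle\le\langle B_jy_n,y_n-y\rangle$ gives

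$$\langle B_jy,v-y\rangle\le\langle B_j\tilde y,v-y\rangle=\langle B_j\tilde y,\tilde y-y\rangle\le0.$$

Thus $v\in\Omega_2$, again by Lemma 2.1.

**Step 3. The recursion.** Put $h=Gp$ and $h_n=Aw_n-\Phi z_n$, so that

$$z_{n+1}=(1-\beta_n)z_n+\beta_nP_{C\times C}(w_n-\alpha_nh_n).$$

We have $h_n-h=A(w_n-p)-(\Phi z_n-\Phi p)$ and $\|w_n-p\|^2=s_n-\Delta_n\le s_n$. It follows that

$$\|h_n\|\le L\sqrt{s_n}+\|h\|,\qquad\langle h_n-h,w_n-p\rangle\ge\bar\gamma(s_n-\Delta_n)-\gamma\rho s_n=\mu s_n-\bar\gamma\Delta_n.$$

For $n$ so large that $4\bar\gamma\alpha_n\le1$ and $4L^2\alpha_n\le\mu$, expanding the square gives

$$\begin{aligned}
\|w_n-p-\alpha_nh_n\|^2&\le s_n-(1-2\bar\gamma\alpha_n)\Delta_n-2\mu\alpha_ns_n+2\alpha_n\langle h,p-w_n\rangle+2\alpha_n^2(L^2s_n+\|h\|^2)\\
&\le(1-\mu\alpha_n)s_n+\alpha_ne_n,
\end{aligned}$$

where

$$e_n=2\langle h,p-w_n\rangle+2\alpha_n\|h\|^2-\frac\mu2s_n-\frac{\Delta_n}{2\alpha_n}.$$

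Since $\|\cdot\|^2$ is convex and $P_{C\times C}$ is nonexpansive and fixes $p$, for these $n$ we get

$$s_{n+1}\le(1-\mu\alpha_n\beta_n)s_n+\alpha_n\beta_ne_n.\tag{3.6}$$

**Step 4. Convergence.** Let $\varepsilon>0$, and suppose that $e_n>\varepsilon$ for infinitely many $n$. For those $n$,

$$\frac\mu2s_n+\frac{\Delta_n}{2\alpha_n}\le2\|h\|\sqrt{s_n}+2\|h\|^2,$$

so $s_n$ and $\Delta_n/\alpha_n$ are bounded along them. Along a further subsequence $w_n\rightharpoonup w$, and $w\in\Omega$ by Step 2. Then (3.2) gives the contradiction

$$\varepsilon<e_n\le2\langle h,p-w_n\rangle+2\alpha_n\|h\|^2\to2\langle h,p-w\rangle\le0.$$

Hence $e_n\le\varepsilon$ for all large $n$, and (3.6) yields

$$s_{n+1}-\varepsilon/\mu\le(1-\mu\alpha_n\beta_n)(s_n-\varepsilon/\mu).$$

The factors lie in $(0,1)$ for large $n$, and their product tends to zero by (i). So $\limsup_ns_n\le\varepsilon/\mu$. As $\varepsilon$ was arbitrary, $\|w_n-p\|^2\le s_n\to0$. ∎

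For $N=\bar N=1$, condition (iv) is automatic with $b_n^1=1$. Thus Corollary 3.2 of [4], with (3.1) in place of (1.2), holds with no added hypothesis and without its bounded-variation conditions.

For $N>1$, common solutions are obtained under a paramonotonicity condition. We recall a condition of this type being used for the same purpose in the journal version of [5].

**Corollary 3.2.** *In Theorem 3.1, suppose also that $\bigcap_iEP(F_i)\ne\emptyset$, that every $a_i>0$, and that for every $i$,*

$$q\in EP(F_i),\quad x\in C,\quad F_i(x,q)=F_i(q,x)=0\quad\Longrightarrow\quad x\in EP(F_i).$$

*Then the conclusion holds with $\Omega_1=\bigcap_iEP(F_i)$.*

*Proof.* Clearly $\bigcap_iEP(F_i)\subseteq EP(F)$. Let $x\in EP(F)$ and $q\in\bigcap_iEP(F_i)$. Then $F_i(x,q)\le-F_i(q,x)\le0$ for each $i$, while $\sum_ia_iF_i(x,q)\ge0$. So all these numbers vanish, and $x\in EP(F_i)$ for each $i$. ∎

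**Remark 3.3.** One can instead reach common solutions by changing the iteration. Let every $a_i>0$ and $\bigcap_iEP(F_i)\neq\emptyset$. Let $u_n^i$ solve the first line of (1.1) with $F_i$ in place of $F$, and put $u_n=\sum_ia_iu_n^i$. Then Theorem 3.1 holds with $\Omega_1=\bigcap_iEP(F_i)$, without paramonotonicity.

Indeed, by convexity (3.4) holds with the lower bound $\sum_ia_i\|x_n-u_n^i\|^2$. In Step 2 we then have $x_n-u_n^i\to0$ and $u_n^i\rightharpoonup u$, so (3.3) for $F_i$ gives $u\in EP(F_i)$. The rest of the proof is unchanged.

## 4. Examples

The following examples justify Remark 1.1. In each of them,

$$C=H,\quad A=I,\quad\gamma=\lambda=1,\quad N=\bar N=2,\quad a_i=\beta_n=r_n=\tfrac12,\quad\alpha_n=\tfrac1{n+3}.$$

Unless stated otherwise, $F_i=0$, $B_j=0$, $f=g=0$ and $b_n^j=\frac12$. All hypotheses of [4, Theorem 3.1] hold, with $\bar\gamma=\delta_j=1$ and $\rho=\frac12$.

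**Example 4.1 (the limit).** Let $H=\mathbb R$, $g\equiv1$, $x_1=0$ and $y_1=1$. Then $(x_n,y_n)=(0,1)$ for all $n$, in agreement with (3.1). But $\Omega_1=\mathbb R$, so the first equation of (1.2) reads $\tilde y=f(\tilde y)=0$.

**Example 4.2 (the equilibrium set, after [5]).** Let $H=\mathbb R^2$, let $J$ be the rotation by a right angle, and put $F_1(x,y)=\langle Jx,y\rangle=-F_2(x,y)$. Both bifunctions satisfy (A1)–(A4), and $EP(F_1)=EP(F_2)=\{0\}$, while $F=0$. If $f\equiv q\ne0$ and $x_1=q$, then $x_n=q$ for all $n$, so the limit is not a common solution.

More generally, for any $F_i$ satisfying (A1)–(A4) and any $q\in EP(F)$, the choice $f\equiv q$, $x_1=q$ gives $u_n=x_n=q$ by (3.4). So the conclusion with $\Omega_1=\bigcap_iEP(F_i)$ can hold for all data only when this set equals $EP(F)$, and in that case Theorem 3.1 gives it.

**Example 4.3 (the weights).** Let $H=\mathbb R$, $B_1=I$ and $g\equiv1$, so that $\Omega_2=\{0\}$. Put $b_n^1=c_n/(n+2)$ and $b_n^2=1-b_n^1$, where $c_n\in\{1,2\}$. Since $(1-\alpha_n)b_n^1=c_n\alpha_n$, the iteration becomes

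$$y_{n+1}=y_n+\frac{\alpha_n}2\big(1-(1+c_n)y_n\big).$$

If $c_n$ is held at a value $c$, then $y_n$ approaches $1/(1+c)$, because $\sum_n\alpha_n=\infty$. Let $c_n$ equal $1$ and $2$ alternately on consecutive blocks. End the $k$-th block at an index $n_k\ge2^k$ so large that $|y_{n_k+1}-1/(1+c_{n_k})|<1/k$. Then

$$\sum_n|b_{n+1}^j-b_n^j|\le\frac23+\sum_k2^{-k}<\infty,$$

as [4] requires. Yet $\{y_n\}$ has both $\frac12$ and $\frac13$ as cluster points. Here $\alpha_n/b_n^j\le1$, so the limit in (iv) cannot be weakened to boundedness.

## 5. Conclusion

With the three corrections of Remark 1.1, strong convergence of the general intermixed iteration follows from Minty's lemma, the contraction principle and the single inequality (3.6). The conditions in [4] on the variation of the parameters can be dropped, as can the upper bound on $r_n$. The two-sided bounds on $\beta_n$ can be replaced by $\beta_n\in(0,1]$ and $\sum_n\alpha_n\beta_n=\infty$.
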